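\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}

\begin{document}

\title{Simultaneous Estimation of Nonlinear Functionals\\ by a Tournament of SWAP Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Wang, Yu, and Zhang proved that one measurement on $n$ samples of a quantum state $\rho$ gives unbiased estimates of $\tr(\cO\rho^k)$ for all $1\le k\le n$, the $k$-th having variance at most $2k\|\cO\|^2/n$. We give an elementary proof of their theorem, including the constant. The samples play a knockout tournament in which every match is a SWAP test, and each register is measured with $\cO$ when it leaves. The analysis rests on one identity for two registers and on the independence of disjoint sub-tournaments.
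\end{abstract}

\section{Introduction}

Expectation values with respect to powers of a quantum state are the quantities measured in entanglement spectroscopy \cite{JST17}, virtual cooling \cite{CCL+19}, and virtual distillation \cite{HMO+21}. Often a whole sequence of them is wanted:
\begin{equation}\label{eq:values}
\tr(\cO\rho),\ \tr(\cO\rho^2),\ \dots,\ \tr(\cO\rho^k).
\end{equation}
Here $\cO$ is a known observable and $\rho$ is an unknown state, both on a finite-dimensional Hilbert space $\mathcal H$. Running a separate generalized SWAP test \cite{EAO+02} for each power costs a number of samples quadratic in $k$. Chen, Wang, Yu, and Zhang \cite{CWYZ25} brought the cost down to nearly linear, by constructing a commuting family of observables on $\mathcal H^{\otimes n}$.

In this paper we prove their theorem using only ordinary SWAP tests on two registers and measurements of $\cO$ on one register.

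\subsection{Main results}

Write $\|\cdot\|$ for the operator norm.

\begin{theorem}[Simultaneous estimator, Theorems~\ref{thm:est} and~\ref{thm:upper} combined]\label{thm:main}
Let $\cO$ be a known observable.
\begin{enumerate}
\item[(a)] For every $n\ge1$, there is a measurement on $\rho^{\otimes n}$, not depending on $\rho$, whose outputs $p_1,\dots,p_n$ satisfy
\[
\E[p_k]=\tr(\cO\rho^k),\qquad \Var[p_k]\le\frac{(2k-1)\|\cO\|^2}{n}\qquad(1\le k\le n).
\]
\item[(b)] With $O(k\log(2k/\delta)\|\cO\|^2/\varepsilon^2)$ samples of $\rho$, one obtains estimates of the $k$ values in \eqref{eq:values} that, with probability at least $1-\delta$, all have additive error at most $\varepsilon$.
\end{enumerate}
\end{theorem}

This contains both assertions of \cite[Theorem 1.1]{CWYZ25}, which has $2k$ in place of $2k-1$ and takes $\delta=1/3$. Part (a) is proved from scratch. Part (b) also uses Hoeffding's inequality.

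\subsection{Related work}

Table~\ref{tab:cmp} compares our proof with the earlier ones that we know of.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
& Measurement & Part (a) & Part (b)\\
\midrule
\cite{CWYZ25} & $n$ commuting symmetrized observables & Yes, with $2k$ & Yes\\
\cite{SJW+25} & Chain of SWAP tests, controlled unitaries for $\cO$ & No & Yes\\
This work & Tree of SWAP tests, direct measurements of $\cO$ & Yes & Yes\\
\bottomrule
\end{tabular}
\caption{Proofs of the two parts of Theorem~\ref{thm:main}.}
\label{tab:cmp}
\end{table}

\paragraph{Commuting observables}
The proof in \cite{CWYZ25} averages a cyclic shift, multiplied by $\cO$, over the symmetric group. Commutativity of the resulting operators is shown in the ring of a monoid of weighted permutations, by describing the conjugation orbits and their behavior under an involution. The variance is bounded through the Kadison--Schwarz inequality, and (b) follows by taking medians. None of these steps is needed here.

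\paragraph{Chains of SWAP tests}
Shi et al.\ \cite{SJW+25} obtained (b) by testing one stored register against a stream of fresh samples and taking prefix products of the signs. To get the dependence on $\|\cO\|$, they implement $\cO$ as a linear combination of unitaries. They also give a variant with Pauli measurements, whose cost depends on the Pauli $\ell_1$-norm of $\cO$. Huang et al.\ \cite{HWYZ26} use a chain for moments of the partial transpose. In these protocols a length $K$ is fixed in advance and the chain is run $n/K$ times, so every order $k\le K$ gets a variance bound proportional to $K/n$. Part (a) asks for $k/n$ at all orders $k\le n$ at once. Sharing the samples equally among the lengths $K=1,2,4,\dots$ would lose a factor of $\log n$.

\paragraph{Trees of SWAP tests}
Our building blocks are known. Holmes et al.\ \cite{HCSS23} developed the weighted states that we use for bookkeeping, and Lemma~\ref{lem:swap} is a special case of their formulas. Huggins et al.\ \cite{HMO+21} used the fact that the average of $\cO$ over the registers commutes with SWAP and can be measured after a SWAP test. Childs et al.\ \cite{CFL+25} used a postselected binary tree of SWAP tests for purification.

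The construction closest to ours is that of Raghoonanan and Byrnes \cite{RB26}, who run such a tree on $2^\ell$ samples without postselection. They show that the final register carries $\rho$ when the signs are ignored and $\rho^{2^\ell}$ when it is weighted by their product, and they note that other products of signs extract other powers. They measure the observable on the final register and discard the rest. Our contribution is to measure the discarded registers, which turns every subtree into a complete experiment, and to cut one tree at a different height for each $k$. This is what yields (a).

\subsection{Organization of this paper}

Section~\ref{sec:overview} explains the idea. Sections~\ref{sec:est} and~\ref{sec:upper} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:lower} recalls why the sample complexity is nearly optimal, and Section~\ref{sec:discussion} closes with some remarks.

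\section{Technical Overview}\label{sec:overview}

Apply a SWAP test to two registers and look at either one afterwards. If the sign of the test is ignored, the input $\rho\otimes\rho$ leaves $\rho$. If the result is weighted by the sign, the input $\rho^a\otimes\rho^b$ leaves $\rho^{a+b}$. The choice between the two readings is made in classical post-processing, so it can be made differently for each $k$.

Now let $m\ge k$ samples play a knockout tournament of SWAP tests. Ignoring the first $m-k$ signs leaves $k$ samples of $\rho$, and weighting by the last $k-1$ signs multiplies them into $\rho^k$. We read off $\tr(\cO\rho^k)$ from the runner-up, which leaves the winner free to enter a larger tournament. A balanced tournament on $n$ samples contains more than $n/(2k)$ disjoint sub-tournaments of size at least $k$, and these give independent estimates.

For example, let $n=4$. Test the pairs $(1,2)$, $(3,4)$, $(1,3)$ in this order, with signs $s,s',s''$, and let $x_i$ be the result of measuring $\cO$ on register $i$ after its last test. The estimators are
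\[
p_1=\frac{x_1+x_2+x_3+x_4}{4},\qquad
p_2=\frac{s\,x_2+s'x_4}{2},\qquad
p_3=s's''x_3,\qquad
p_4=s\,s's''x_3 .
\]

\section{Simultaneous Estimators}\label{sec:est}

This section establishes part (a) of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:est}
From $n$ samples of $\rho$, using $n-1$ SWAP tests and $n$ measurements of $\cO$, one can compute $p_1,\dots,p_n$ with $\E[p_k]=\tr(\cO\rho^k)$ and $\Var[p_k]\le(2k-1)\|\cO\|^2/n$ for every $1\le k\le n$.
\end{theorem}

\subsection{The SWAP test}

Let $S$ be the unitary that exchanges two registers. The \emph{SWAP test} \cite{BCWdW01} is the projective measurement with projectors $\Pi_s=(I+sS)/2$. Its outcome $s\in\{+1,-1\}$ is called its \emph{sign}. For an operator $W$ on the two registers, let $\cM_s(W)$ be the partial trace of $\Pi_sW\Pi_s$ over one register. It does not matter which one, because $\Pi_sW\Pi_s$ is invariant under conjugation by $S$.

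\begin{lemma}\label{lem:swap}
For all integers $a,b\ge1$,
\[
\sum_s\cM_s(\rho\otimes\rho)=\rho,\qquad
\sum_s s\,\cM_s(\rho^a\otimes\rho^b)=\rho^{a+b}.
\]
\end{lemma}

\begin{proof}
Expand
\[
4\,\Pi_s(X\otimes Y)\Pi_s=X\otimes Y+Y\otimes X+s\,(X\otimes Y)S+s\,S(X\otimes Y).
\]
Tracing out the second register sends $(X\otimes Y)S$ to $XY$ and $S(X\otimes Y)$ to $YX$, as one sees on rank-one $X$ and $Y$. Hence
\[
4\,\cM_s(X\otimes Y)=X\tr Y+Y\tr X+s\,(XY+YX),
\]
and both identities follow by summing over $s=\pm1$.
\end{proof}

\subsection{The tournament}

Put one sample in each of the registers $1,\dots,n$.

\begin{definition}[Tournament]
For a nonempty set $B$ of registers, the procedure $\Play(B)$ returns one register of $B$. If $|B|=1$, it returns that register untouched. Otherwise:
\begin{enumerate}
\item Split $B$ into its first $\lfloor|B|/2\rfloor$ and its last $\lceil|B|/2\rceil$ registers. Run $\Play$ on these two halves in turn, and let $i$ and $j$ be the registers returned.
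\item Play a \emph{match}: apply the SWAP test to $i$ and $j$ and record its sign, then measure $\cO$ on $j$ and record the \emph{score} $x_j$. Discard $j$ and return $i$.
\end{enumerate}
The measurement on $\rho^{\otimes n}$ consists of running $\Play(\{1,\dots,n\})$ and then measuring $\cO$ on the returned register, so that it too has a score. The sets on which $\Play$ is called are the \emph{blocks}.
\end{definition}

The call $\Play(B)$ consists of $|B|-1$ matches in a fixed order. It acts only on $B$, and nothing acts on $B$ before it. Since the input is a product state, the outcomes recorded in pairwise disjoint blocks are mutually independent.

\begin{lemma}\label{lem:block}
Let $B$ be a block and $2\le k\le|B|$. Let $Z_{B,k}$ be the product of the last $k-1$ signs and the last score recorded during $\Play(B)$. Then $|Z_{B,k}|\le\|\cO\|$ and $\E[Z_{B,k}]=\tr(\cO\rho^k)$.
\end{lemma}

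\begin{proof}
The bound holds because a score is an eigenvalue of $\cO$.

Between matches of $\Play(B)$, let $r$ be the list of outcomes so far, and let $\tau_r$ be the unnormalized state of the remaining registers of $B$, so that $\tr\tau_r=\Pr[r]$. Let $w(r)$ be the product of those signs in $r$ that are factors of $Z_{B,k}$. We follow the weighted state
\[
W=\sum_r w(r)\,\tau_r ,
\]
which starts as $\rho^{\otimes|B|}$. Summing over the score of a discarded register amounts to tracing it out. So, by linearity, a match acts on its two registers in $W$ as $\sum_s s\,\cM_s$ if its sign is a factor of $Z_{B,k}$, and as $\sum_s\cM_s$ otherwise.

By Lemma~\ref{lem:swap}, each of the first $|B|-k$ matches replaces $\rho\otimes\rho$ by $\rho$, and together they leave $W=\rho^{\otimes k}$. Each of the next $k-2$ matches replaces two tensor factors by their product. Thus $W=\rho^a\otimes\rho^b$ with $a+b=k$ just before the last match. That match contributes both its sign and its score, so
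\[
\E[Z_{B,k}]=\sum_s s\,\tr\big((I\otimes\cO)\,\Pi_sW\Pi_s\big)
=\tr\Big(\cO\sum_s s\,\cM_s(\rho^a\otimes\rho^b)\Big)=\tr(\cO\rho^k).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:proof}

\begin{proof}
Let $2\le k\le n$. Starting from $\{1,\dots,n\}$, keep replacing any block of size at least $2k$ by its two halves. This ends in a partition $\cP_k$ of the registers into blocks with $k\le|B|\le2k-1$. Set
\[
p_k=\sum_{B\in\cP_k}\frac{|B|}{n}\,Z_{B,k}.
\]
The weights sum to one and the terms are independent. Lemma~\ref{lem:block} therefore gives $\E[p_k]=\tr(\cO\rho^k)$ and
\begin{equation}\label{eq:var}
\Var[p_k]\le\sum_{B\in\cP_k}\Big(\frac{|B|\,\|\cO\|}{n}\Big)^2\le\frac{(2k-1)\|\cO\|^2}{n}.
\end{equation}

For $k=1$, set $p_1=(x_1+\dots+x_n)/n$. No register is used after it is scored, so all measurements of $\cO$ may be postponed to the end. Then $p_1$ is the outcome of measuring $\frac1n\sum_i\cO^{(i)}$ after the SWAP tests, where $\cO^{(i)}$ is $\cO$ on register $i$. This observable commutes with every swap, so the tests do not change its distribution. Hence $p_1$ is distributed as the mean of $n$ independent measurements of $\cO$ on $\rho$. In particular, $\E[p_1]=\tr(\cO\rho)$ and $\Var[p_1]\le\|\cO\|^2/n$.
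\end{proof}

\section{Sample Complexity Upper Bounds}\label{sec:upper}

Each estimator is distributed as a sum of independent bounded variables, so the following inequality applies to it directly.

\begin{fact}[{\cite[Theorem 2]{Hoe63}}]\label{fact:hoeffding}
If $X$ is a sum of independent real random variables $X_i$ with $|X_i|\le c_i$, then $\Pr[\,|X-\E[X]|\ge\varepsilon\,]\le2\exp\big(-\varepsilon^2/(2\sum_ic_i^2)\big)$ for every $\varepsilon>0$.
\end{fact}

\begin{theorem}\label{thm:upper}
Let $k\ge1$, $0<\varepsilon<\|\cO\|$, $0<\delta<1$, and $n=\lceil4k\ln(2k/\delta)\|\cO\|^2/\varepsilon^2\rceil$. With probability at least $1-\delta$, we have $|p_j-\tr(\cO\rho^j)|\le\varepsilon$ for all $1\le j\le k$.
\end{theorem}

\begin{proof}
Note that $n\ge k$. For $j\le k$, Section~\ref{sec:proof} expresses $p_j$, in distribution, as a sum of independent terms with $\sum_ic_i^2\le2k\|\cO\|^2/n$. This is the second inequality in \eqref{eq:var} when $j\ge2$, and $c_i=\|\cO\|/n$ when $j=1$. By Fact~\ref{fact:hoeffding} and a union bound, the failure probability is at most $2k\exp\big(-n\varepsilon^2/(4k\|\cO\|^2)\big)\le\delta$.
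\end{proof}

If $\varepsilon\ge\|\cO\|$, then zero is a valid estimate of every value and no samples are needed. This completes the proof of Theorem~\ref{thm:main}.

\section{Sample Complexity Lower Bounds}\label{sec:lower}

For completeness we include the companion lower bound \cite[Theorem 1.2]{CWYZ25}. The argument is not new. It uses the two-level states of \cite{CWYZ25}, analyzed by relative entropy as in \cite{HWYZ26}.

\begin{theorem}
Let $\dim\mathcal H\ge2$, $k\ge2$, and $0<\varepsilon\le\|\cO\|/10$. If $n$ samples suffice to estimate $\tr(\cO\rho^k)$ within $\varepsilon$ with probability at least $2/3$ for every $\rho$, then $n\ge k\|\cO\|^2/(300\varepsilon^2)$.
\end{theorem}

\begin{proof}
After rescaling and possibly negating $\cO$, we have $\|\cO\|=1$ and orthonormal eigenvectors $|0\rangle,|1\rangle$ with eigenvalues $1$ and $\lambda\in[-1,1]$. For $0\le t\le1/2$, let
\[
\rho_t=(1-t/k)\ketbra00+(t/k)\ketbra11,\qquad g(t)=\tr(\cO\rho_t^k).
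\]
By Bernoulli's inequality,
\[
-g'(t)=(1-t/k)^{k-1}-\lambda(t/k)^{k-1}\ge1-(k-1)t/k-t/k\ge1/2 .
\]
So the values of $g$ at $u=1/2-5\varepsilon$ and $v=1/2$ differ by more than $2\varepsilon$, and $\rho_u^{\otimes n}$ and $\rho_v^{\otimes n}$ must have trace distance at least $1/3$. Both states are diagonal, so Pinsker's inequality gives $nD\ge2/9$, where $D$ is the relative entropy of $\mathrm{Bernoulli}(u/k)$ with respect to $\mathrm{Bernoulli}(v/k)$. From $\ln x\le x-1$ we get
\[
D\le\frac{(u/k-v/k)^2}{(v/k)(1-v/k)}\le\frac{200\,\varepsilon^2}{3k},
\]
and the claim follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

A single balanced tournament supplies independent experiments at every scale, and this accounts for all of Theorem~\ref{thm:main}. We end with three remarks.

\begin{enumerate}
\item Implementation. Matches in disjoint blocks can run in parallel, so $\lceil\log_2n\rceil$ rounds of SWAP tests suffice. If samples are instead loaded only when needed, at most $\lceil\log_2n\rceil+1$ sample registers are in use at any time, as in \cite{CFL+25,RB26}.
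\item Relation to the original estimators. Our $p_k$ are different random variables from those of \cite{CWYZ25}. They meet the same worst-case bound but may have larger variance for a particular $\rho$. We neither use nor reprove the commutativity of the observables constructed there.
\item The logarithmic factor. The factor $\log k$ in part (b) enters through the union bound. Our argument does not decide whether it is necessary.
\end{enumerate}

\end{document}
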